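# BLIND SUBSPACE SEPARATION VIA ONE SYMMETRIC EIGENVALUE DECOMPOSITION AND POLYLOGARITHMICALLY MANY PRODUCTS PER MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Scalar colored sources with different autocorrelations can be separated by one eigenvalue decomposition (EVD) of a generic linear combination of delayed covariance matrices. For multidimensional sources these matrices need not commute. We show that polynomials of bounded degree cannot always split the eigenvalues, but a short chain of generic products can.

For any $g$ real $n\times n$ matrices whose span is closed under transposition, a fixed scheme with $O((g+\log^2 n)\log n)$ products gives, for almost all parameters, a symmetric matrix with as many distinct eigenvalues as any symmetric element of the generated algebra. Hence, given exact covariances that admit robust orthogonalization, one EVD separates irreducible, pairwise inequivalent sources of unknown dimensions in white noise.

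For arbitrary matrices over any field, $O((g+\log^2 n)\log^2 n)$ products attain the maximal number of distinct eigenvalues, with parameters from a large enough extension field. For a fixed number of matrices over a fixed finite field, this gives a randomized irreducibility test within polylogarithmic factors of the cost of matrix multiplication. At least order $\log n$ products can be necessary already for three matrices. All results concern exact arithmetic.

## 1. INTRODUCTION

In biomedical and array signal processing, one physical source often occupies several dimensions. This leads to multidimensional blind source separation (BSS) and to joint block diagonalization [3]. The same algebraic task arises in symmetry reduction and in computational representation theory.

The model is
$$\mathbf x(t)=\mathbf H\,\mathbf s(t)+\mathbf n(t),\tag{1}$$
where $\mathbf H$ is an unknown invertible $n\times n$ matrix. The vector $\mathbf s$ consists of zero-mean stationary blocks $\mathbf s_1,\dots,\mathbf s_q$ of unknown sizes, mutually uncorrelated at all delays. The noise $\mathbf n$ is temporally white and uncorrelated with $\mathbf s$. The aim is to separate the blocks, each up to an invertible linear map.

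For scalar sources, Georgiev and Cichocki [1] showed that one symmetric EVD suffices, because a generic linear combination of suitable covariance matrices has distinct eigenvalues. He and Kressner [4] analyzed this method under perturbations. In this paper we determine, up to logarithmic factors, the worst-case number of matrix products needed to obtain distinct eigenvalues without commutativity.

Linear combinations are not enough. Kippenhahn [5] conjectured that a Hermitian pair is reducible if all its linear combinations have a multiple eigenvalue, and Laffey [6] disproved this. The known remedies use large objects:

- Murota et al. [7] block diagonalize with a generic symmetric element of the generated algebra. Genericity is guaranteed once the given matrices span its symmetric part, which may have dimension of order $n^2$.
- Klep and Volčič [8] obtain a simple eigenvalue by using matrix coefficients, and coefficients of order $(g+1)n$ suffice [9].
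- Stessin [10] uses all monomials up to a degree quadratic in the block size.

For general matrices, the MeatAxe algorithm uses a few random sums and products in practice. However, the analyses of Holt and Rees [11] and of Eberly and Giesbrecht [12] assume a supply of uniformly random elements of the algebra. We know of no earlier worst-case bound on the number of products that is polylogarithmic in $n$.

The scheme below depends only on $g$ and $n$, and it works with $n\times n$ matrices throughout. It needs neither the block sizes nor a basis of the algebra. Only its coefficients are generic, not the input matrices.

## 2. ROBUST ORTHOGONALIZATION AND THE MATRIX $Z(b)$

For $p\ne0$ the noise does not enter the delayed covariance matrix:
$$R_x(p)=E\{\mathbf x(t)\mathbf x(t-p)^T\}=\mathbf H\,\mathrm{diag}(R_1(p),\dots,R_q(p))\,\mathbf H^T .$$
Fix nonzero delays $p_1,\dots,p_L$. As in [1], [2], we assume that some combination $C=\sum_l\alpha_l(R_x(p_l)+R_x(p_l)^T)$ is positive definite. Then $C=\mathbf H\,\mathrm{diag}(C_i)\mathbf H^T$ with positive definite blocks $C_i$. For $\mathbf z=C^{-1/2}\mathbf x$ we get
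$$R_z(p_l)=O\,\mathrm{diag}(\hat R_i(p_l))\,O^T,\qquad \hat R_i(p)=C_i^{-1/2}R_i(p)C_i^{-1/2},$$
where $O=C^{-1/2}\mathbf H\,\mathrm{diag}(C_i^{1/2})$ is orthogonal. Its block columns span the *source subspaces*. We use the following condition.

**(DIF)** Each tuple $(\hat R_i(p_l),\hat R_i(p_l)^T)_{l\le L}$ is irreducible, that is, it has no nontrivial real invariant subspace. No two of these tuples are simultaneously orthogonally similar.

Irreducibility says that a source cannot be split further. If two tuples were similar, a rotation between the two sources would preserve all the $R_z(p_l)$, so no method based on these matrices could separate them. For scalar sources, (DIF) asks for different normalized autocorrelations, as in [1].

Now let $A_1,\dots,A_g$ be $n\times n$ matrices over a field $F$, with $n\ge2$, and let $\mathcal A$ be the unital algebra they generate.

**Algorithm Outline: Generic Products**

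1. Put $Y_0=I$ and $Y_i=A_i$ for $1\le i\le g$.
2. For $j=g+1,\dots,g+N$ compute
$$Y_j=\Big(\sum_{i<j}b'_{ji}Y_i\Big)\Big(\sum_{i<j}b''_{ji}Y_i\Big).$$
3. Return $Z(b)=\sum_i b_iY_i$. In the real case put $\tilde Z(b)=Z(b)+Z(b)^T$.

Here $b$ collects all the coefficients. The cost is $N$ matrix products and $O((g+N)^2n^2)$ further scalar operations.

**Remark 1** Every matrix computed from $I,A_1,\dots,A_g$ by linear combinations and at most $N$ products equals $Z(b)$ for some $b$. The entries of $Z(b)$ are polynomials in $b$ of degree less than $2^{N+1}$. The scheme commutes with passing to invariant subspaces, quotients and direct sums. Thus, as in [1], to show that a polynomial in the entries of $Z(b)$ is nonzero for generic $b$, it suffices to find one successful computation. That computation may depend on the input in any way.

## 3. SHORTENING OF A GENERATING SET

In this section $F$ is infinite. Logarithms are to base 2. For a space $\mathcal S$ of matrices, $\mathcal S^k$ denotes the span of the products of $k$ of its elements.

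The first lemma is a form of rank concentration after a generic shift, an idea from polynomial identity testing [13], [14]. We include a proof.

**Lemma 1** *Let $\nu$ be a multilinear map of $k$ arguments from $\mathcal S$, with values in a space of dimension at most $2^m$. There are $z_1,\dots,z_k\in\mathcal S$ such that every value of $\nu$ is a linear combination of values $\nu(w_1,\dots,w_k)$ with $w_i\ne z_i$ for at most $m$ indices.*

**Proof.** Regard the coordinates of the $z_i$ and $w_i$ as indeterminates. For $U\subset\{1,\dots,k\}$, let $\nu_U$ be the value whose $i$-th argument is $w_i$ for $i\in U$ and $z_i$ otherwise.

Fix a set $J$ with $|J|>m$. The $2^{|J|}$ vectors $\nu_U$, $U\subset J$, are dependent over $F(z,w)$. So $\sum_Uc_U\nu_U=0$ with polynomial coefficients and some $c_{U_0}\neq0$. Exchanging $z_i$ and $w_i$ for $i\in J\setminus U_0$ permutes these vectors and takes $\nu_{U_0}$ to $\nu_J$. We may therefore assume $c_J\ne0$.

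Choose $z$ so that, for each such $J$, the resulting $c_J(z,\cdot)$ is a nonzero polynomial. Let $\mathcal W_j$ be the span of the values with at most $j$ arguments changed from $z$. Then $\nu_J\in\mathcal W_{|J|-1}$ for a Zariski dense set of $w$, hence for all $w$. Thus $\mathcal W_j=\mathcal W_{j-1}$ for all $j>m$. ∎

The next lemma is an analogue for algebras of the reachability lemma of Babai and Szemerédi for finite groups [15]. Put $m=\lceil2\log n\rceil$ and $\ell=12m$.

**Lemma 2** *With at most $6m^2$ products one can compute a basis of a space $\mathcal S\ni I$ of dimension $K\le g+1+6m^2$ such that $\mathcal S^\ell=\mathcal A$.*

**Proof.** Start with $\mathcal S=\mathrm{span}(I,A_1,\dots,A_g)$. Its powers increase strictly until they reach $\mathcal A$, so $\mathcal S^k=\mathcal A$ for some $k\le2^m$.

Apply Lemma 1 to the product of $4m$ factors, and set
$$\mathcal S'=\mathcal S+\mathrm{span}\{z_1z_2,\ z_3z_4,\ \dots,\ z_{4m-1}z_{4m}\}.$$
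This costs $2m$ products. If at most $m$ factors of $z_1\cdots z_{4m}$ are changed, at least $m$ of the pairs remain intact. Hence
$$\mathcal S^{4m}\subset(\mathcal S')^{3m}.$$
Replacing $\mathcal S$ by $\mathcal S'$ therefore replaces $k$ by $3m\lceil k/(4m)\rceil\le\frac34k+3m$. After $3m$ rounds,
$$k\le(3/4)^{3m}2^m+12m<12m+1.\qquad∎$$

Fix a basis $B_0,\dots,B_{K-1}$ of this space. For $0\le a<K^\ell$ with base-$K$ digits $a_i$, put
$$W_a=B_{a_{\ell-1}}\cdots B_{a_0}.\tag{2}$$
The words $W_a$ span $\mathcal A$.

The last lemma lets us use one spectral projector in a computation.

**Lemma 3** *Let $T$ be an already computed matrix of order at most $n$. Let $\lambda\in F$ be a simple root of its minimal polynomial, with spectral projector $E$. Suppose that, with $E$ as an extra input, $N'$ further products give a matrix $X$ with $\Psi(X)\ne0$, where $\Psi$ is a polynomial of degree at most $n^2$ in the entries. Then $O(N'+\log n)$ further products give such a matrix without this input.*

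**Proof.** Adding a multiple of $I$ to $T$, assume $\lambda=1$. Let $p$ be the minimal polynomial, of degree $k$, and put $\pi(\sigma)=\sigma^kp(1/\sigma)/p'(1)$. Then
$$E(\sigma)=\pi(\sigma)(I-\sigma T)^{-1}$$
is a matrix polynomial of degree less than $n$, and $E(1)=E$.

With the coefficients of the computation fixed, $X$ is a polynomial function of the input $E$, of degree at most $2^{N'}$. So $\Psi(X(E(\sigma)))$ is a nonzero polynomial of degree less than $2^j$, where $j=N'+\lceil3\log n\rceil$. Modulo $\sigma^{2^j}$, the matrix $E(\sigma)$ agrees with
$$\hat E(\sigma)=\pi(\sigma)\prod_{i<j}\big(I+(\sigma T)^{2^i}\big).$$
Hence $\Psi(X(\hat E(\sigma)))$ is also a nonzero polynomial. Choose $\sigma\in F$ where it does not vanish. Computing $\hat E(\sigma)$ takes at most $2j$ products. ∎

## 4. SIMULTANEOUS BLIND SEPARATION OF MULTIDIMENSIONAL COLORED SOURCES

Let $F=\mathbb R$, and let the span of the $A_i$ be closed under transposition. Then $\mathbb R^n$ is an orthogonal sum of irreducible invariant subspaces. Two of them are isomorphic as $\mathcal A$-modules exactly when the restricted tuples are orthogonally similar, and we then call them *equivalent*.

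The commutant $\mathbb D$ of $\mathcal A$ on an irreducible subspace $V$ is a division algebra, of dimension $\kappa(V)\in\{1,2,4\}$. It preserves the eigenspaces in $V$ of every symmetric element of $\mathcal A$. Their dimensions are therefore multiples of $\kappa(V)$.

**Theorem 1** *Let the span of the real matrices $A_1,\dots,A_g$ be closed under transposition, and let $N\ge c\,(g+\log^2n)\log n$, where $c$ is a sufficiently large absolute constant. For all $b$ in an open set whose complement has Lebesgue measure zero:*

*(a) on each irreducible subspace $V$, every eigenvalue of $\tilde Z(b)$ has the least possible multiplicity $\kappa(V)$;*

*(b) on inequivalent irreducible subspaces, $\tilde Z(b)$ has disjoint spectra.*

*In particular, if the $A_i$ have no nontrivial common invariant subspace in $\mathbb C^n$, then $\tilde Z(b)$ has $n$ distinct eigenvalues.*

**Proof.** Property (a) says that the Gram determinant of $I,\tilde Z,\dots,\tilde Z^{k-1}$ on $V$ is nonzero, where $k=\dim V/\kappa(V)$. Property (b) says that a resultant is nonzero. These are finitely many polynomial conditions, each of degree at most $n^2$ in the entries of $Z$. By Remark 1 it suffices to satisfy each one separately.

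We therefore restrict $\mathcal A$ to one irreducible subspace, or to the sum of two inequivalent ones. We shall compute a symmetric matrix that is invertible on one summand, has all multiplicities equal to $\kappa$ there, and vanishes on the other summand if there is one.

By the density theorem, the restricted algebra consists of all block diagonal maps whose blocks commute with the respective division algebras. Call a minimal nonzero $\mathbb D$-invariant subspace of a summand a *line*. Since $\mathbb D$ is closed under transposition, the orthogonal projector onto any line belongs to $\mathcal A$.

Apply Lemma 2. By doubling the number of products, we also have the transposes of all computed matrices.

*Step 1: isolating a line.* Let $U$ be an eigenspace of a computed symmetric matrix $T$, starting from $T=0$. If $U$ is not a line, it properly contains one, and the projector onto that line has a nonscalar compression to $U$. This projector is a combination of the matrices $W_a+W_a^T$. So one of these matrices has a nonscalar compression to $U$.

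By first-order perturbation theory, the eigenvalue splits in $T+\varepsilon(W_a+W_a^T)$ for small $\varepsilon\neq0$. One of the resulting eigenspaces has dimension at most $\frac12\dim U$. After at most $\log n$ steps, costing $O(\ell\log n)$ products in all, we have an eigenspace that is a line. Let $E$ be its projector and $V$ the summand containing it.

*Step 2: spreading the line over $V$.* Put
$$X(\tau)=\sum_{a<K^\ell}\tau^a\,W_aEW_a^T .$$
This long sum takes only $2K\ell$ products, because $X(\tau)=E_\ell$ in the recursion
$$E_0=E,\qquad E_{i+1}=\sum_{j<K}\tau^{jK^i}B_jE_iB_j^T .$$
It vanishes on the other summand.

The range of each $W_aE$ is zero or a line, and these ranges span $V$. Add them in order of increasing $a$. Let $a_1<\dots<a_k$ be the indices at which the sum grows; each time it grows by $\kappa=\kappa(V)$ dimensions.

As $\tau\downarrow0$, the matrix $X(\tau)$ is within $O(\tau^{a_j})$ of a matrix of rank $(j-1)\kappa$. Also
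$$X(\tau)\succeq\tau^{a_j}\sum_{a\le a_j}W_aEW_a^T,$$
and the last sum has rank $j\kappa$. By the min-max principle, the eigenvalues numbered $(j-1)\kappa+1,\dots,j\kappa$ in decreasing order have exact order $\tau^{a_j}$. For small $\tau$, there are thus $k$ distinct positive eigenvalues on $V$.

Lemma 3 removes the input $E$. The total number of products is $O(m^2+K\ell)=O((g+\log^2n)\log n)$. ∎

**Corollary 1** *In model (1), assume that $C$ is positive definite and (DIF) holds. Take for the $A_i$ the $2L$ matrices $R_z(p_l)$, $R_z(p_l)^T$, with $N$ and $b$ as in Theorem 1. Let $u_1,\dots,u_n$ be any orthonormal eigenbasis of $\tilde Z(b)$. Join $j$ and $k$ if $u_j^TA_iu_k\ne0$ for some $i$. Then the eigenvectors in the connected components of this graph span exactly the source subspaces.*

**Proof.** By Theorem 1(b), each $u_j$ lies in one source subspace. No edge joins different sources. Each component spans an invariant subspace of a source subspace, which by irreducibility is all of it. ∎

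**Remark 2** Theorem 1 also applies to the direct sum of two real tuples with their transposes adjoined. The tuples are therefore orthogonally similar exactly when their two matrices $\tilde Z(b)$ have the same eigenvalues, with multiplicities, at one generic $b$.

The next theorem shows that bounded degree is not enough. It also shows that $N$ must grow with both $\log n$ and $g$.

**Theorem 2** *(a) For $n=h^2$, $h\ge2$, there are three symmetric matrices generating all $n\times n$ matrices with the following property. Every polynomial in them of degree $k$ has a multiple eigenvalue if $k(k+1)/2\le h-2$. So do $Z(b)$ and $\tilde Z(b)$, for every $b$, if $2^{N+1}\le h-2$. In each case an eigenvalue is shared with the same expression in a fixed irreducible triple of order $h$.*

*(b) For $n=g+1\ge3$ there are $g$ symmetric matrices generating all $n\times n$ matrices for which $Z(b)$ and $\tilde Z(b)$ always have a multiple eigenvalue if $2N\le g-3$.*

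**Proof.** (a) Let $D_1=\mathrm{diag}(1,\dots,h)$ and let $D_2$ be the all-ones matrix. They generate all $h\times h$ matrices. With $f=\sum_ie_i\otimes e_i$, take
$$A_1=D_1\otimes I,\qquad A_2=D_2\otimes I,\qquad A_3=ff^T .$$
Every vector has the form $(D\otimes I)f$, so $\mathcal A$ contains all rank-one matrices.

Any polynomial in the $A_i$ equals $D\otimes I+R$, where $D$ is the same polynomial in $(D_1,D_2,0)$ and $R$ collects the words containing $A_3$. Every eigenvalue of $D$ is an eigenvalue of this sum, with multiplicity at least $h-\mathrm{rank}\,R$.

In degree $k$, the range of $R$ lies in the span of the vectors $(W\otimes I)f$, where $W$ is a word in $D_1,D_2$ of length less than $k$. Such a word is a multiple of $D_1^i$ with $i<k$, or of $D_1^iD_2D_1^j$ with $i+j\le k-2$. Hence $\mathrm{rank}\,R\le k(k+1)/2$.

In the scheme of Section 2, suppose the ranges of all remainders so far lie in a space $U$. After one more product they lie in $U+(D\otimes I)U$, where $D$ comes from the left factor. Thus the remainder has rank at most $2^N$ for $Z(b)$, and at most $2^{N+1}$ for $\tilde Z(b)$.

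(b) Take $A_i=e_0e_i^T+e_ie_0^T$. Since $A_iA_j=e_ie_j^T$ for $i\ne j$, these matrices generate everything. Both $Z(b)$ and its transpose are polynomials in $2N+1$ linear combinations of the $A_i$. These combinations have a common kernel of dimension at least $g-2N-1\ge2$. ∎

## 5. DOUBLING PROCEDURE, WHICH SPLITS THE EIGENVALUES WITHOUT SYMMETRY

Now let $F$ be any field, with algebraic closure $\bar F$. Let $V_1,\dots,V_t$ be the pairwise non-isomorphic composition factors of $\bar F^n$ under the $A_i$. No polynomial in the $A_i$ has more than $\sum_i\dim V_i$ distinct eigenvalues.

**Theorem 3** *Let $A_1,\dots,A_g$ be any $n\times n$ matrices over $F$, and let $N\ge c\,(g+\log^2n)\log^2n$, where $c$ is a sufficiently large absolute constant. Draw the entries of $b$ independently and uniformly from a finite set $\Omega\subset\bar F$. Then $Z(b)$ has exactly $\sum_i\dim V_i$ distinct eigenvalues with probability at least $1-n^22^{N+1}/|\Omega|$.*

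Step 2 of the proof of Theorem 1 used positivity to exclude cancellation. Here we replace it by repeated doubling of the number of simple eigenvalues.

**Proof.** The discriminant of the characteristic polynomial of $Z(b)$ on $\bigoplus V_i$ has degree at most $n^22^{N+1}$ in $b$. By the Schwartz–Zippel lemma, it suffices to show that it is a nonzero polynomial. Up to sign, it is the product of the discriminants on the $V_i$ and the squared resultants for pairs.

So we again restrict to one summand or two. By the density theorem, $\mathcal A$ becomes the full matrix algebra, or the direct sum of the two full matrix algebras. We must compute a matrix with distinct nonzero eigenvalues on one summand that vanishes on the other. A successful choice of $b$ over any extension field is enough. We therefore enlarge $F$ when convenient, keeping it algebraically closed.

Apply Lemma 2, and call a product of $\ell$ elements of $\mathcal S$ a *sample*. Samples span $\mathcal A$ and depend polynomially on their parameters. Hence any finitely many nonzero linear functionals on $\mathcal A$ are simultaneously nonzero at some sample. Below, the *order* of a Laurent series is its least exponent.

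*Step 1: a simple eigenvalue.* Suppose that $T$ has an eigenvalue $\lambda$ of algebraic multiplicity $\mu\ge2$, with spectral projector $P$. Put $J=(T-\lambda I)P$. Both $P$ and $J$ lie in $\mathcal A$. For a sample $M$, the matrix $T+\varepsilon M$ is similar over $F[[\varepsilon]]$ to a block diagonal matrix. Its $\mu\times\mu$ block belonging to $\lambda$ is
$$\lambda I+J+\varepsilon PMP+O(\varepsilon^2).\tag{3}$$

If $J\ne0$, choose $M$ with $\mathrm{tr}(PM)\ne0$ and $\mathrm{tr}(JM)\ne0$. This is possible because the trace form on $\mathcal A$ is nondegenerate. After subtracting $\lambda I$, the first two elementary symmetric functions of the eigenvalues of (3) are
$$\varepsilon\,\mathrm{tr}(PM)+O(\varepsilon^2),\qquad-\varepsilon\,\mathrm{tr}(JM)+O(\varepsilon^2).$$
If all these eigenvalues were equal to $\delta$, the first expression would equal $\mu\delta$, and $\delta$ would have order 1. The second would equal $\binom\mu2\delta^2$, which cannot have order 1. So the eigenvalue splits.

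If $J=0$, choose $M$ with $PMP$ nonscalar on the range of $P$. Then (3) is nonscalar. Over the algebraic closure of $F((\varepsilon))$, either the eigenvalue splits or we arrive at the previous case.

Thus two samples give an eigenvalue of multiplicity at most $\mu/2$. Starting from $T=0$, we obtain a simple eigenvalue with $O(\ell\log n)$ products. Its rank-one projector $E$ is supported on one summand $V=F^d$, and we take $E$ as an extra input. If $d=1$ it is the required matrix. Otherwise we continue inside the ideal generated by $E$, whose elements vanish on the other summand.

Call a pair $(T,E)$ in this ideal, with $E=vu^T$ of rank one, *$\rho$-regular* if all minors of size at most $\rho$ of the Hankel matrix
$$\Gamma=(u^TT^{a+a'+1}v)_{0\le a,a'<K^\ell}$$
are nonzero. For the projector just found, $(E,E)$ is 1-regular.

Suppose we have a $\rho$-regular pair with $\rho<d$, and put $r=\min(2\rho,d)$. With $O(K\ell)$ products we shall construct the required matrix if $r=d$, and an $r$-regular pair otherwise.

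*Step 2: matrices in general position.* Put
$$G_0(\alpha,\beta)=\Big(\sum_a\alpha^aW_aET^a\Big)\,T\,\Big(\sum_{a'}\beta^{a'}T^{a'}EW_{a'}\Big)=\sum_{a,a'}\alpha^a\beta^{a'}\,\Gamma_{aa'}\,(W_av)(u^TW_{a'}).$$
The left bracket is computed by the recursion
$$E_0=E,\qquad E_{i+1}=\sum_{j<K}B_jE_i(\alpha T)^{jK^i}.$$
The right bracket is computed similarly, taking the digits in reverse order. Including the powers of $T$, the cost is $O(K\ell)$ products.

Let $P$ be $k\times d$ and $Q$ be $d\times k$, both of rank $k\le\rho$. We claim that $\det(PG_0Q)$ is a nonzero polynomial. The argument is the one used for rank extractors in [16].

The columns $PW_av$ span $F^k$. Among the bases chosen from them, the greedy basis is the only one with the least sum of indices. The same holds for the rows $u^TW_{a'}Q$. In the Cauchy–Binet expansion, the monomial with these two least sums as exponents therefore occurs just once. Its coefficient is the product of the two basis determinants and a minor of $\Gamma$, so it is nonzero.

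Next let $P,Q$ have rank $k\le r$. By the claim we can choose $G_0$ so that $PG_0Q$ has corank $j\le\rho$. Let $P_0,Q_0$ give bases of its left and right kernels. Choose a second value $G_0'$ with $P_0PG_0'QQ_0$ invertible. Then the coefficient of $\theta^j$ in $\det(P(G_0+\theta G_0')Q)$ is nonzero.

So the five-parameter family $G=G_0+\theta G_0'$ has the following property:

$(*)$ *for any finitely many pairs $P,Q$ as above, with $k\le r$, some member $G$ makes all the matrices $PGQ$ invertible.*

*Step 3: obtaining $r$ distinct nonzero eigenvalues.* The vectors $v_k=T^kv$, $0\le k<\rho$, are independent, because the leading $\rho\times\rho$ block of $\Gamma$ is invertible. So are the rows $u_k^T=u^TT^k$. By $(*)$, choose $G_1,G_2$ so that both systems remain independent after adding
$$v_{\rho+k}=G_1v_k,\qquad u_{\rho+k}^T=u_k^TG_2\qquad(0\le k<r-\rho).$$
For $G_1$, take $Q=[v_0,\dots,v_{r-\rho-1}]$ and a matrix $P$ annihilating $v_0,\dots,v_{\rho-1}$. The choice for $G_2$ is dual.

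By $(*)$ again, choose $G_3$ so that all leading principal minors of $(u_i^TG_3v_j)_{i,j<r}$ are nonzero. Define
$$X(\tau)=\sum_{k<r}\tau^kv_ku_k^TG_3=(\Delta_\rho+\tau^\rho G_1\Delta_{r-\rho}G_2)G_3,\qquad\Delta_j=\sum_{k<j}\tau^kT^kET^k.$$
Each $\Delta_j$ takes $O(\log n)$ products, since
$$\Delta_{2j}=\Delta_j+\tau^jT^j\Delta_jT^j,\qquad\Delta_{j+1}=E+\tau T\Delta_jT.$$

By Cauchy–Binet, the $j$-th elementary symmetric function of the eigenvalues of $X(\tau)$ has order exactly $j(j-1)/2$ for $j\le r$. It vanishes for $j>r$. The Newton polygon shows that the nonzero eigenvalues are $\lambda_0,\dots,\lambda_{r-1}\in F[[\tau]]$, with $\lambda_s$ of order $s$. If $r=d$, then $X(\tau)$ is the required matrix for all but finitely many $\tau\in F$.

*Step 4: restoring regularity.* Let $r<d$. Since $X$ has rank at most $r$, we have $X=\sum_s\lambda_sP_s$, where
$$P_s=\mathrm{adj}(\lambda_sI-X)/\chi'(\lambda_s)$$
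and $\chi$ is the characteristic polynomial on $V$. The denominator is a product of $d-1$ factors of order at most $s$, and $\mathrm{tr}\,P_s=1$. So the least order of an entry of $P_s$ lies in $[-d^2,0]$.

Choose samples $M,M'$ such that each $\gamma_s=u^TMP_sM'v$ has this least order. For this it suffices that the leading coefficient matrix of each $P_s$ be nonzero between $u^TM$ and $M'v$. Put
$$E'=M'EM,\qquad T'=X^{d^3},\qquad\mu_s=\lambda_s^{d^3}.$$
The Hankel matrix of $(T',E')$ has entries $\sum_s\gamma_s\mu_s^{a+a'+1}$. Its minor with rows $a_1>\dots>a_k$ and columns $a'_1>\dots>a'_k$, where $k\le r$, equals
$$\sum_{s_1<\dots<s_k}\gamma_{s_1}\cdots\gamma_{s_k}\,\det(\mu_{s_j}^{a_i+1})\,\det(\mu_{s_j}^{a'_i}).\tag{4}$$

By the strict rearrangement inequality, each determinant in (4) has a unique term of least order. The product of the two determinants therefore has order exactly
$$d^3\sum_i(a_i+a'_i+1)s_i .$$
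This is least for $(s_1,\dots,s_k)=(0,\dots,k-1)$, and every other choice increases it by at least $d^3$. The factors $\gamma_s$ change the comparison by at most $kd^2<d^3$. Thus (4) is nonzero.

These finitely many minors are polynomials in $\tau$, so some $\tau\in F$ makes $(T',E')$ an $r$-regular pair.

There are at most $\lceil\log n\rceil$ rounds of Steps 2–4, each using $O(K\ell)$ products. Lemma 3 removes the one projector taken as an input. The total is $O((g+\log^2n)\log^2n)$. ∎

Let $\omega>2$ be any exponent such that matrices can be multiplied in $O(n^\omega)$ field operations.

**Corollary 2** *Fix $g$ and a finite field $F$. There is a randomized test of irreducibility over $F$ for $g$ matrices of order $n$, with expected cost $n^\omega(\log n)^{O(1)}$. It accepts no reducible tuple, and it accepts each irreducible tuple with probability at least $1/2$.*

**Proof.** Take $N$ as in Theorem 3. Pass to an extension of $F$ whose degree is coprime to $n$, is $O(N)$, and exceeds a large constant times $N$. An irreducible tuple stays irreducible, because its commutant is a field whose degree divides $n$. Over $\bar F$ it splits into pairwise non-isomorphic Galois conjugates.

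Draw $b$ from this extension, and let $\mathcal S$ be the span of the $Y_j$. For an irreducible tuple, Theorem 3 shows that the characteristic polynomial $\chi$ of $Z=Z(b)$ is squarefree with probability at least $0.9$.

Also $\mathcal S^\ell=\mathcal A$ with probability at least $0.9$. Indeed, by Lemma 2, some maximal minor formed from words of length $\ell$ in the $Y_j$ is a nonzero polynomial in $b$. Its degree is at most $n^2\ell\,2^{N+1}$.

We now use Norton's test [11]. Reject if $\chi$ is not squarefree. Otherwise take an irreducible factor $f$. Apply $(\chi/f)(Z)$ and its transpose to random vectors, obtaining $v\in\ker f(Z)$ and $u\in\ker f(Z)^T$. Both are nonzero with probability at least $0.9$. Accept if $\mathcal S^\ell v$ and $u^T\mathcal S^\ell$ both have dimension $n$. An irreducible tuple is thus accepted with probability at least $0.7$.

If $U$ is a nontrivial invariant subspace, then $f$ divides the characteristic polynomial of $Z$ on $U$ or on the quotient. In the first case $v\in U$, and in the second $u^T$ annihilates $U$. In both cases the test rejects.

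The two spans take $\ell$ rounds of multiplication by the $Y_j$ and elimination. The characteristic polynomial and the Krylov vectors needed for $u,v$ cost $O(n^\omega\log n)$ operations [17]. Factoring $\chi$ has expected cost $n^2(\log n)^{O(1)}$ here [18]. Arithmetic in the extension adds a polylogarithmic factor. ∎

## 6. CONCLUSIONS

Separation by one symmetric EVD extends from scalar sources to irreducible, pairwise inequivalent multidimensional sources, provided that robust orthogonalization is possible. Splitting the eigenvalues can require polynomials of degree at least of order $n^{1/4}$, yet polylogarithmically many products per input matrix always suffice. The same scheme works without symmetry, over any sufficiently large field.

Two questions remain open. For fixed $g\ge3$, the lower bound $\Omega(\log n)$ leaves a gap to the upper bounds, $O(\log^3n)$ in the symmetric case and $O(\log^4n)$ in general. Also, we have proved that the eigenvalues are distinct but have not bounded the distances between them. Such a bound would be needed to treat estimated covariances and rounding errors.
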